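\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{float}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PN}{\widehat{P}_N}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Pstar}{P^{\star}}
\newcommand{\Pb}{P^{\bullet}}
\newcommand{\TN}{\mathcal{T}_N}
\newcommand{\AN}{\mathcal{A}_N}
\newcommand{\crnd}{c_{\mathrm{rnd}}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\title{Midpoints + Rounding = Gibbs Conditioning:\\
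A Short Proof of the Master Inequality for Moment Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An i.i.d.\ sample of size $N$ on a finite alphabet is conditioned to have its
empirical moments in a shrinking polyhedral window. The master inequality of
Polson and Zantedeschi bounds the distance between a block of this sample and
independent draws from the $I$-projection. We prove it without estimating the
probability of the conditioning event, or of any type. Each admissible type is
moved halfway to the projection and rounded. This map has bounded multiplicity,
and the inequality $a!/b!\ge b^{a-b}$ shows that it greatly increases the
probability of a distant type. Distant types therefore have little conditional
mass. Under the original hypotheses, the argument removes the factor $(N+1)^{2k}$
from the inequality and improves its $\sqrt{\log N/N}$ term to the optimal
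$N^{-1/2}$. It also supplies the componentwise control assumed in the projected
de Finetti limit, whenever the limiting components and their projections are
strictly positive.
\end{abstract}

\noindent\textbf{Keywords:} Gibbs conditioning; $I$-projection; Moment windows;
Multinomial distribution; Exchangeability.

\section{Introduction}
\label{sec:intro}

A conditional probability is a ratio, and quantitative forms of the Gibbs
conditioning principle are usually proved by estimating its numerator and
denominator separately. Both may be exponentially small. The exponents cancel,
and the polynomial errors of the two estimates remain in the answer. This paper
compares admissible outcomes directly with one another, so that the denominator
cancels before anything is estimated.

\subsection{The constrained-horizon problem}
\label{sec:problem}

Under $\Pr_P$, let $X_1,\dots,X_N$ be i.i.d.\ with law $P$ on
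$\X=\{1,\dots,k\}$, and let $\PN$ be their empirical measure. Given a set $E$ of
laws defined by moment constraints, and a window $E_{\varepsilon_N}$ around it, put
\[
E_N=\{\PN\in E_{\varepsilon_N}\},\qquad
L_{N,I_N,P}=\Pr_P(X_{I_N}\in\cdot\mid E_N),
\]
where $I_N\subseteq\{1,\dots,N\}$ has $m$ elements. Write $\Pstar$ for the
$I$-projection of $P$ onto $E$. Under the assumptions recalled in
Section~\ref{sec:master}, Polson and Zantedeschi \cite[Theorem~3]{pz} prove that,
for all large $N$, all $I_N$ and all $\delta>0$,
\begin{equation}
\label{eq:pz}
\TV{L_{N,I_N,P}-(\Pstar)^{\otimes m}}
\le m\delta+\frac{m(m-1)}{2N}+C(P,E)(N+1)^{2k}e^{-2N\delta^2}+C_0m\varepsilon_N .
\end{equation}
They call this the master inequality. They then average over a prior on $P$ to
obtain an exchangeable limit directed by the projected components
\cite[Theorem~4]{pz}.

\subsection{A Bernoulli illustration}

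\begin{example}[Halving an excess of heads]
Toss a fair coin $N=2n$ times, and let $d$ be an integer with $0\le d\le n/2$. Then
\[
\frac{\Pr(n+d\text{ heads})}{\Pr(n+2d\text{ heads})}
=\prod_{i=1}^{d}\frac{n+d+i}{n-2d+i}
\ge\Big(\frac{n+d}{n-d}\Big)^{d}\ge e^{4d^2/N}.
\]
Conditioning on a set of counts that contains both values leaves the ratio
unchanged. The numerator is still at most one, so the count $n+2d$ has
conditional probability at most $e^{-4d^2/N}$, however rare the conditioning event.
\end{example}

The general proof is this calculation with the projection as the center.

\subsection{Scope}

We prove \eqref{eq:pz} under its original hypotheses, with the same lower limit
on the window width and the same constant $C_0$. It is the quantitative theorem of
\cite{pz}, and the one whose proof we simplify. The passage to the exchangeable
limit is already short there. We include it for completeness and weaken the
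conditions under which its hypotheses are verified. The proof of the master
inequality invokes nothing beyond calculus and the inequalities of Jensen and
Cauchy--Schwarz.

\subsection{Prior art and contribution}
\label{sec:prior}

The conditional limit theorem is classical \cite{vcc,csiszar84}, and we know two
short routes to a bound like \eqref{eq:pz}. The first is the method of types
\cite[Section~11.6]{ct}. It bounds the probability of each type on both sides by
an entropy expression, bounds $\Pr_P(E_N)$ from below by one well-chosen type, and
sums over distant types using the Pythagorean and Pinsker inequalities. This is
the split-set proof of \cite{pz} and of its companion \cite[Theorem~4]{pz2}.
Oikonomou and Gr\"unwald \cite{og} had earlier given explicit concentration bounds
of this kind, with tolerances, for a uniform baseline.

The second route, and the shorter one, is Csisz\'ar's inequality \cite{csiszar84}
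(see also \cite[Lemma~2.11]{cg}). If $\Pb$ is the projection of $P$ onto the
window and $\Pr_P(E_N)>0$, then
\begin{equation}
\label{eq:csiszar}
\KL{L_{N,I_N,P}}{(\Pb)^{\otimes m}}
\le-\frac{1}{\lfloor N/m\rfloor}\log\big\{\Pr_P(E_N)\,e^{N\KL{\Pb}{P}}\big\}.
\end{equation}
It rests on an entropy identity on $\X^N$ and on superadditivity of relative
entropy. To reach \eqref{eq:pz} one must add Pinsker's inequality and the same
lower bound on $\Pr_P(E_N)$. Dembo and Zeitouni \cite{dz} develop this route for
growing blocks, and Cattiaux and Gozlan \cite{cg} for shrinking windows.

Sharper results are known under further regularity. Diaconis and Freedman
\cite{df88} obtain the order $m/N$ for exact sums. A recent preprint on quantum
samples \cite{quantum} treats all sublinear blocks under regular moment
constraints, using a conditional mean-square bound that it deduces from an
estimate of the acceptance probability.

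Our contribution is to dispense with the estimate of $\Pr_P(E_N)$ altogether.
The only combinatorial input is $a!/b!\ge b^{a-b}$. The earlier routes already
contain this inequality, since it is the first step in the textbook proof of the
lower bound for a type class \cite[Theorem~11.1.3]{ct}. We apply it to a different
pair of types, and the later entropy estimates become unnecessary.
Table~\ref{tab:compare} lists what each proof needs.

\begin{table}[H]
\centering
\footnotesize
\caption{Ingredients of three proofs of \eqref{eq:pz}. All three also use
first-order optimality of the projection and rounding from an inner window.}
\label{tab:compare}
\begin{tabular}{@{}lccc@{}}
\hline
 & Split-set & Via \eqref{eq:csiszar} & Halving\\
\hline
Entropy estimates for type probabilities & yes & yes & no\\
Lower bound on $\Pr_P(E_N)$ & yes & yes & no\\
Pinsker's inequality & yes & yes & replaced by \eqref{eq:mono}\\
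Entropy identity and superadditivity on $\X^N$ & no & yes & no\\
Good and bad types, union bound & yes & no & no\\
Collision coupling & yes & no & yes\\
Midpoint map & no & no & yes\\
\hline
Rate for fixed $m$, apart from $\varepsilon_N$
 & $\sqrt{\log N/N}$ & $\sqrt{\log N/N}$ & $N^{-1/2}$\\
\hline
\end{tabular}
\end{table}

Several ideas are borrowed. The inner window and the final passage from types to
blocks are those of \cite{pz}, and the coupling used in that passage is classical
\cite{df80}. Bounding a probability through a weight-increasing map of controlled
multiplicity is the pattern of the Peierls argument \cite{peierls}. Rounded
midpoints appear in discrete Pr\'ekopa--Leindler inequalities \cite{kl,hks}.
Proposition~\ref{prop:halving} was suggested by a continuous fact: under a
strongly log-concave density, the mean squared distance to the mode is at most the
dimension divided by the convexity constant \cite[Proposition~1]{dm}. We have not
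seen the halving argument applied to Gibbs conditioning before.

Section~\ref{sec:background} collects elementary facts, Section~\ref{sec:master}
states the halving bound and the master inequality, and Section~\ref{sec:limit}
passes to mixtures. Section~\ref{sec:examples} shows that the rate is sharp. The
proofs for Section~\ref{sec:master} are in Appendix~\ref{app:proofs}.

\section{Types and projections}
\label{sec:background}

Let $\Delta(\X)$ be the set of laws on $\X$. We write
$\langle f,v\rangle=\sum_xf(x)v(x)$, $\TV{v}=\frac12\|v\|_1$ and
$\KL{Q}{P}=\langle\log(Q/P),Q\rangle$. Inequalities such as $P>0$ or $P\ge p$ are
meant coordinatewise.

\subsection{Comparing two types}

The set $\TN$ of \emph{types} consists of the laws $Q$ for which $NQ$ is an
integer vector. For integers $a\ge0$ and $b\ge1$ we have $a!/b!\ge b^{a-b}$. Indeed,
if $a\ge b$ the left side is a product of $a-b$ factors exceeding $b$, and
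otherwise it is the reciprocal of a product of $b-a$ factors not exceeding $b$.
Hence, for $P>0$ and $Q,U\in\TN$ with $U>0$, the multinomial formula gives
\begin{equation}
\label{eq:ratio}
\frac{\Pr_P(\PN=U)}{\Pr_P(\PN=Q)}
=\prod_x\frac{(NQ(x))!}{(NU(x))!}\,P(x)^{NU(x)-NQ(x)}
\ge\exp\Big\{N\Big\langle\log\frac UP,\,Q-U\Big\rangle\Big\}.
\end{equation}
The powers of $N$ cancel because $Q$ and $U$ have the same total mass.

\subsection{\texorpdfstring{$I$}{I}-projections}

The $I$-projection of $P>0$ onto a nonempty closed convex set
$F\subseteq\Delta(\X)$ is the unique minimizer $S$ of the strictly convex function
$\KL{\cdot}{P}$ on $F$. If $S>0$, differentiating at $S$ along the segment to $U$
gives
\begin{equation}
\label{eq:opt}
\Big\langle\log\frac SP,\,U-S\Big\rangle\ge0,\qquad U\in F .
\end{equation}
For any laws $U,S>0$, the mean value theorem and then Cauchy--Schwarz give
\begin{equation}
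\label{eq:mono}
\Big\langle\log\frac US,\,U-S\Big\rangle
\ge\sum_x\frac{(U(x)-S(x))^2}{U(x)+S(x)}\ge2\TV{U-S}^2 .
\end{equation}

\subsection{From types to blocks}

Given $\PN=Q$, the block $X_{I_N}$ is a sample without replacement from an urn of
$N$ balls with composition $Q$. A sample with replacement has law $Q^{\otimes m}$.
It repeats a ball with probability at most $\binom m2/N$, and given no repetition
it is a sample without replacement. The two laws are thus within $\binom m2/N$ in
total variation. Changing one factor at a time gives
$\TV{Q^{\otimes m}-S^{\otimes m}}\le m\TV{Q-S}$. Averaging over $Q$, we obtain for
every law $S$, provided $\Pr_P(E_N)>0$,
\begin{equation}
\label{eq:block}
\TV{L_{N,I_N,P}-S^{\otimes m}}
\le\frac{m(m-1)}{2N}+m\,\Ex_P\big[\TV{\PN-S}\bigm|E_N\big].
\end{equation}

\section{The halving proof and master inequality}
\label{sec:master}

\subsection{Moment windows}

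Fix functions $g_1,\dots,g_r$ on $\X$, numbers $\alpha_1,\dots,\alpha_r$, and
$r_0\le r$. For $\varepsilon\ge0$ let
\[
E_\varepsilon=\big\{Q\in\Delta(\X):\
|\langle g_j,Q\rangle-\alpha_j|\le\varepsilon\ \ (j\le r_0),\quad
\langle g_j,Q\rangle\ge\alpha_j-\varepsilon\ \ (r_0<j\le r)\big\}.
\]
These sets are closed and convex. Put $E=E_0$ and
$\crnd=k\max_j\|g_j\|_\infty$. Let $\Pstar_\varepsilon$ be the $I$-projection of
$P$ onto $E_\varepsilon$, so that $\Pstar=\Pstar_0$ and
$\Pb=\Pstar_{\varepsilon_N}$. The \emph{admissible} types are those in
$\AN=E_{\varepsilon_N}\cap\TN$.

\subsection{Standing assumptions}

The master inequality is proved under the five conditions of \cite{pz}.
\begin{description}
\item[(A1)] The alphabet size $k$ is finite.
\item[(A2)] The baseline satisfies $P>0$.
\item[(A3)] The polyhedron $E$ is nonempty.
\item[(A4)] The projection satisfies $\Pstar>0$.
\item[(A5)] There is $C_0<\infty$ with
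$\TV{\Pstar_\varepsilon-\Pstar_{\varepsilon'}}\le C_0|\varepsilon-\varepsilon'|$
for all small enough $\varepsilon,\varepsilon'\ge0$.
\end{description}

\subsection{The halving bound and the master inequality}

We would like to send each admissible type to its midpoint with $\Pb$. That
midpoint must be rounded to a type, and rounding could push it out of the window.
We therefore aim at a nearby \emph{anchor} $R$ in the inner window
$E_{\varepsilon_N-\crnd/N}$. The midpoint inherits half of the anchor's margin,
which is enough to absorb the rounding error. The result is a bound for a single
horizon, with explicit constants.

\begin{proposition}[Halving bound]
\label{prop:halving}
Let $p>0$, $N\ge1/p$ and $N\varepsilon_N\ge\crnd$. Suppose that $P\ge p$, that
$R\in E_{\varepsilon_N-\crnd/N}$ satisfies $R\ge4p$, and that $\Pb>0$. Put
$\eta=k/N+\|R-\Pb\|_1$. Then $\Pr_P(E_N)>0$ and
\begin{equation}
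\label{eq:halving}
\Ex_P\big[\TV{\PN-\Pb}\bigm|E_N\big]\le\sqrt{2\eta\log(5/p)}+\frac\eta2 .
\end{equation}
\end{proposition}

Under (A5) there is an anchor with $\eta=O(1/N)$, and \eqref{eq:block} then gives
the main result.

\begin{theorem}[Master inequality]
\label{thm:master}
Assume \textup{(A1)--(A5)}, $\varepsilon_N\to0$, and $N\varepsilon_N\ge\crnd$ for
all large $N$. Define
\[
p=\tfrac18\min_x\min\{P(x),\Pstar(x)\},\qquad
B=k+2C_0\crnd,\qquad
A=\sqrt{2B\log(5/p)}+\tfrac B2 .
\]
There is $N_0$ such that, for all $N\ge N_0$, all $1\le m\le N$ and all
$m$-element sets $I_N\subseteq\{1,\dots,N\}$,
\begin{equation}
\label{eq:rate}
\TV{L_{N,I_N,P}-(\Pstar)^{\otimes m}}
\le\frac{Am}{\sqrt N}+\frac{m(m-1)}{2N}+C_0m\varepsilon_N .
\end{equation}
Consequently, with $C(P,E)=e^{2A^2}$, every $\delta>0$ satisfies
\begin{equation}
\label{eq:master}
\TV{L_{N,I_N,P}-(\Pstar)^{\otimes m}}
\le m\delta+\frac{m(m-1)}{2N}+C(P,E)\,e^{-2N\delta^2}+C_0m\varepsilon_N .
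\end{equation}
\end{theorem}

Since $(N+1)^{2k}\ge1$, inequality \eqref{eq:master} implies \eqref{eq:pz}.
Inequality \eqref{eq:rate} is the tuned rate of \cite[Corollary~1]{pz} without its
logarithm. Both results are proved in Appendix~\ref{app:proofs}.

\section{The projected de Finetti limit}
\label{sec:limit}

Now draw the baseline $\mu$ from a prior $\Pi$, and let $\Qbb_N$ be the resulting
law conditioned on $E_N$, an event we assume to have positive probability. With
$\Pi_{N,E}(d\mu)\propto\Pr_\mu(E_N)\,\Pi(d\mu)$, Bayes' rule gives
\begin{equation}
\label{eq:mix}
\Qbb_N(X_{I_N}\in\cdot)=\int L_{N,I_N,\mu}\,\Pi_{N,E}(d\mu).
\end{equation}
Let $T_E(\mu)$ minimize $\KL{\cdot}{\mu}$ over $E$, with any measurable choice
where the minimum is infinite. Set
\[
d_{N,m}(\mu)=\TV{L_{N,I_N,\mu}-T_E(\mu)^{\otimes m}} .
\]
By symmetry this depends on $I_N$ only through $m$. The next theorem and its proof
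are due to Polson and Zantedeschi \cite[Theorem~4]{pz}.

\begin{theorem}[Projected de Finetti limit]
\label{thm:limit}
Assume that \textup{(i)} $\Pi_{N,E}$ converges weakly to $\Pi_E$;
\textup{(ii)} $T_E$ is continuous at $\Pi_E$-almost every point, as it is when it
is continuous near $\operatorname{supp}\Pi_E$; and \textup{(iii)}
$\int d_{N,m}\,d\Pi_{N,E}\to0$ for each $m$. Then, for each $m$ and any
$m$-element sets $I_N$,
\[
\Qbb_N(X_{I_N}\in\cdot)\longrightarrow\int T_E(\mu)^{\otimes m}\,\Pi_E(d\mu)
\]
in total variation. These limits are the marginals of an infinite exchangeable
law with directing measure $T_E(\mu)$, where $\mu\sim\Pi_E$.
\end{theorem}

\begin{proof}
By (iii), replacing the integrand of \eqref{eq:mix} by $T_E(\mu)^{\otimes m}$
costs $o(1)$. Each of the $k^m$ coordinates of the new integrand is bounded and
$\Pi_E$-almost everywhere continuous, so its integral converges by (i). The limits
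are the marginals of $\int T_E(\mu)^{\otimes\infty}\,\Pi_E(d\mu)$.
\end{proof}

The substance lies in (iii). In \cite[Corollary~2]{pz} it is verified by assuming
that the constants of the master inequality are uniform on a compact set of
positive components. Because Proposition~\ref{prop:halving} allows any anchor,
neither that uniformity nor (A5) is needed.

\begin{corollary}[Positivity suffices]
\label{cor:positive}
Let $\varepsilon_N\to0$, with $N\varepsilon_N\ge\crnd$ for all large $N$. Suppose
that \textup{(i)} holds, and that $\mu>0$ and $T_E(\mu)>0$ for $\Pi_E$-almost
every $\mu$. Then \textup{(ii)} and \textup{(iii)} hold.
\end{corollary}

\begin{proof}
Fix $\mu>0$ with $R:=T_E(\mu)>0$, and let $\mu_N\to\mu$. Given $t_N\ge0$ with
$t_N\to0$, let $S_N$ be the projection of $\mu_N$ onto $E_{t_N}$. Then
$\KL{S_N}{\mu_N}\le\KL{R}{\mu_N}$. So every limit point $S$ of $(S_N)$ lies in $E$
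and has $\KL{S}{\mu}\le\KL{R}{\mu}$, which forces $S_N\to R$. The choice $t_N=0$
proves (ii).

Now take $t_N=\varepsilon_N$. For large $N$, Proposition~\ref{prop:halving}
applies with $P=\mu_N$, the anchor $R\in E$, a fixed small $p$, and $\eta\to0$.
Since $S_N$ and $T_E(\mu_N)$ both tend to $R$, \eqref{eq:block} gives
$d_{N,m}(\mu_N)\to0$. By Skorokhod's representation theorem, (i) provides random
$\mu_N\sim\Pi_{N,E}$ converging almost surely to $\mu\sim\Pi_E$. Bounded
convergence now yields (iii).
\end{proof}

\section{Examples}
\label{sec:examples}

In both examples the alphabet is $\{0,1\}$, $P=\Ber(1/2)$, $g(x)=x$ and
$\varepsilon_N=3/N$, while $\crnd=2$. The baseline belongs to $E$, so every
projection equals $P$ and (A1)--(A5) hold with $C_0=0$.

\subsection{An inequality constraint: the rate is attained}

Let $E=\{Q:Q(1)\ge1/2\}$ and $m=1$. The variable $Z_N=\sqrt N\,(2\PN(1)-1)$ is
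asymptotically standard normal, and it is uniformly integrable because
$\Ex Z_N^2=1$. By exchangeability,
\[
\TV{L_{N,\{1\},P}-\Pstar}
=\frac{\Ex\big[Z_N\bigm|Z_N\ge-6/\sqrt N\big]}{2\sqrt N}\sim\frac1{\sqrt{2\pi N}} .
\]
The order $N^{-1/2}$ in \eqref{eq:rate} therefore cannot be improved under
(A1)--(A5).

\subsection{An equality constraint: the cost of the denominator}

Let $E=\{P\}$. The event $E_N$ allows at most seven central values of a binomial
count, so $\Pr_P(E_N)\asymp N^{-1/2}$. For fixed $m$, the right side of
\eqref{eq:csiszar} is then of order $\log N/N$. Thus \eqref{eq:csiszar} followed by
Pinsker's inequality leaves a logarithm even when $\Pr_P(E_N)$ is known exactly.

\section{Discussion}

The halving argument works because its map has multiplicity bounded independently
of $N$. A union bound compares all admissible types with a single one and pays for
their number. Here each admissible type is used for at most $5^k$ comparisons.

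The method needs a finite alphabet, whereas \eqref{eq:csiszar} holds on general
spaces. We have optimized neither the constants nor the dependence on $m$, and for
growing blocks \eqref{eq:csiszar} can give more. The tail estimate for bad types
in \cite[Proposition~1]{pz}, an intermediate step of the split-set proof, is
neither used nor reproved here.

\appendix

\section{Proofs}
\label{app:proofs}

The rounding rule is the classical method of largest remainders.

\begin{lemma}[Rounding]
\label{lem:round}
For every law $M$ there is a type $[M]\in\TN$ with $\|[M]-M\|_\infty\le1/N$ and
$\|[M]-M\|_1\le k/(2N)$. In particular, $M\in E_\varepsilon$ implies
$[M]\in E_{\varepsilon+\crnd/(2N)}$.
\end{lemma}

\begin{proof}
Round the coordinates of $NM$ down, then add one to those with the largest
fractional parts until the total is $N$. Call the result $N[M]$. If $t\in[0,1]$
separates the fractional parts rounded up from the others, the errors
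$e=N[M]-NM$ all lie in $[-t,1-t]$. They sum to zero, so with $s=\frac12-t$ we have
$\sum_xe(x)^2\le\sum_x(e(x)-s)^2\le k/4$. By Cauchy--Schwarz, $\|e\|_1\le k/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halving}]
The type $[R]$ is admissible and $P>0$, so $\Pr_P(E_N)>0$. For $Q\in\AN$ define
\[
w(Q)=\Pr_P(\PN=Q\mid E_N)>0,\qquad Q'=\Big[\frac{Q+R}2\Big].
\]

\emph{The map has bounded multiplicity.} The midpoint $(Q+R)/2$ lies in
$E_{\varepsilon_N-\crnd/(2N)}$, so $Q'\in\AN$ by Lemma~\ref{lem:round}. Each
integer $NQ(x)$ is within $2$ of $N\{2Q'(x)-R(x)\}$, so at most $5^k$ types share
an image. By Jensen's inequality,
\begin{equation}
\label{eq:upper}
\sum_{Q\in\AN}w(Q)\log\frac{w(Q')}{w(Q)}\le\log\sum_{Q\in\AN}w(Q')\le k\log5 .
\end{equation}

\emph{The map increases the weight of distant types.} Write
\[
Q-Q'=(Q'-\Pb)+\rho,\qquad\text{where}\quad \rho=(Q+R-2Q')+(\Pb-R).
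\]
Lemma~\ref{lem:round} gives $\|\rho\|_1\le\eta$ and $Q'\ge2p-1/N\ge p$. In
particular $|\log(Q'/P)|\le\log(1/p)$. The normalizing constant cancels in
$w(Q')/w(Q)$, so \eqref{eq:ratio} gives
\begin{align}
\frac1N\log\frac{w(Q')}{w(Q)}
&\ge\Big\langle\log\frac{Q'}{\Pb},\,Q'-\Pb\Big\rangle
 +\Big\langle\log\frac{\Pb}{P},\,Q'-\Pb\Big\rangle
 +\Big\langle\log\frac{Q'}{P},\,\rho\Big\rangle\notag\\
&\ge2\TV{Q'-\Pb}^2-\eta\log(1/p),
\label{eq:lower}
\end{align}
by \eqref{eq:mono} for the first term and \eqref{eq:opt} for the second.

Average \eqref{eq:lower} under $w$ and compare with \eqref{eq:upper}. Since
$k/N\le\eta$,
\[
2\sum_{Q\in\AN}w(Q)\,\TV{Q'-\Pb}^2\le\eta\log(5/p).
\]
Finally, $Q-\Pb=2(Q'-\Pb)+\rho$, so $\TV{Q-\Pb}\le2\TV{Q'-\Pb}+\eta/2$. Averaging
this and applying Cauchy--Schwarz proves \eqref{eq:halving}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Take $R=\Pstar_{\varepsilon_N-\crnd/N}$. For large $N$, (A5) places $R$ and $\Pb$
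within $C_0\varepsilon_N$ of $\Pstar\ge8p$ in total variation, so $R,\Pb\ge4p$. It
also gives $\|R-\Pb\|_1\le2C_0\crnd/N$, so $\eta\le B/N$. Proposition~\ref{prop:halving}
and the triangle inequality now yield, for all $N$ beyond some $N_0$,
\[
\Ex_P\big[\TV{\PN-\Pstar}\bigm|E_N\big]\le\frac A{\sqrt N}+C_0\varepsilon_N .
\]
Inserting this in \eqref{eq:block} with $S=\Pstar$ proves \eqref{eq:rate}.

If $\delta\ge A/\sqrt N$, then \eqref{eq:master} follows from \eqref{eq:rate}. If
$\delta<A/\sqrt N$, then $e^{2A^2}e^{-2N\delta^2}>1$, and \eqref{eq:master} holds
because its left side is at most one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cg}
P.~Cattiaux and N.~Gozlan.
Deviations bounds and conditional principles for thin sets.
\emph{Stochastic Process. Appl.} 117 (2007). arXiv:math/0510257.

\bibitem{quantum}
\emph{Conditional limit theorems for quantum samples under highest-weight
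tomography}. Preprint, arXiv:2612.48249.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{csiszar84}
I.~Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{dz}
A.~Dembo and O.~Zeitouni.
Refinements of the Gibbs conditioning principle.
\emph{Probab. Theory Related Fields} 104 (1996), 1--14.

\bibitem{df80}
P.~Diaconis and D.~Freedman.
Finite exchangeable sequences.
\emph{Ann. Probab.} 8 (1980), 745--764.

\bibitem{df88}
P.~Diaconis and D.~Freedman.
Conditional limit theorems for exponential families and finite versions of
de Finetti's theorem.
\emph{J. Theoret. Probab.} 1 (1988), 381--410.

\bibitem{dm}
A.~Durmus and \'E.~Moulines.
High-dimensional Bayesian inference via the unadjusted Langevin algorithm.
\emph{Bernoulli} 25 (2019), 2854--2882.

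\bibitem{hks}
D.~Halikias, B.~Klartag and B.~A. Slomka.
Discrete variants of Brunn--Minkowski type inequalities. arXiv:1911.04392.

\bibitem{kl}
B.~Klartag and J.~Lehec.
Poisson processes and a log-concave Bernstein theorem.
\emph{Studia Math.} 247 (2019), 85--107.

\bibitem{og}
K.~N. Oikonomou and P.~D. Gr\"unwald.
Explicit bounds for entropy concentration under linear constraints.
\emph{IEEE Trans. Inform. Theory} 62 (2016). arXiv:1107.6004.

\bibitem{peierls}
R.~Peierls.
On Ising's model of ferromagnetism.
\emph{Proc. Cambridge Philos. Soc.} 32 (1936), 477--481.

\bibitem{pz}
N.~G. Polson and D.~Zantedeschi.
De Finetti + Sanov = Bayes: Exchangeable prediction under moment constraints.
arXiv:2509.13283, version dated July 30, 2026.

\bibitem{pz2}
N.~G. Polson and D.~Zantedeschi.
Bayesian prediction under moment conditioning.
arXiv:2510.20742, version dated July 30, 2026.

\bibitem{vcc}
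J.~M. van Campenhout and T.~M. Cover.
Maximum entropy and conditional probability.
\emph{IEEE Trans. Inform. Theory} 27 (1981), 483--489.

\end{thebibliography}

\end{document}
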